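# The Cost of Change Detection in Black-Box Recommendation Systems: Sharp Rates under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor watches a recommender during two episodes and must decide whether its policy has changed. We determine how many trajectories this takes when the recommender ranks items by an arbitrary index on $K$ states and the environment is unknown. For every fixed horizon $T$ and list length, the minimax cost of detecting a change that affects a fraction $\varepsilon$ of the trajectories is

$$\Theta\Big(\min\Big\{K^{\frac{q-2}{q-1}}\,\varepsilon^{-\frac{q}{q-1}},\ K^{1-\frac1q}\,\varepsilon^{-1}\Big\}\Big),\qquad q=4\cdot 3^T,$$

whatever the size of the catalog. For small constant $\varepsilon$, the exponents of $K$ are $10/11,\ 34/35,\ 106/107,\dots$ Detecting a change is therefore polynomially cheaper than learning the policy, which costs $\Theta(K/\varepsilon)$. The exponent grows because recommendations influence later states. Without this feedback it is $10/11$ at every horizon. With feedback, about $\log\log K$ steps make detection almost as hard as learning.

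**Keywords**

Auditing, recommender systems, index policies, change detection, minimax sample complexity.

## 1 Introduction

The findings of an audit are useful only while the audited system stays the same. An external auditor must therefore be able to notice an update, often without choosing the items that the recommender is asked to rank.

Bazzaoui, Jonckheere, Le Merrer and Trédan [2] formalize this task. Their recommender is an index policy in a restless bandit. They fit a linear surrogate in each of two episodes and compare the fitted parameters by a Wald test. They identify the trade-off between cost, separation and reliability as the practical question, and study it by simulation.

Their guarantee is asymptotic, and it relates policies to parameters in one direction: equal policies have equal surrogate parameters. It does not say whether a given change will be found, or at what cost. Nor does it say whether an auditor needs an accurate surrogate at all.

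We answer these questions for arbitrary index policies on a finite state space. Our contributions are the following:

- We find the minimax cost of change detection for every fixed horizon and list length, up to a constant factor, jointly in the number of states and the size of the change (Theorem 1).
- We give a polynomial-time test that attains this cost. It fits one rough surrogate and compares its errors across the two episodes. The change it detects can be polynomially smaller than the error guaranteed for the surrogate (Theorem 4).
- We prove the matching lower bound with known deterministic item dynamics. A small change at one step conceals a larger change at the next, and this effect compounds along the trajectory (Theorems 6 and 7).

## 2 Previous Work

Our interaction model comes from [2], which builds on restless bandits [18]. Chauvin et al. [7] study change detection for language models, where the auditor chooses the inputs. Our auditor is passive.

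Rastogi et al. [14] obtain minimax two-sample tests for noisy pairwise comparisons. Their sampling designs treat all pairs alike and have no dynamics. Chen, Fei and Patel [8] test whether a tournament on $K$ elements is a total order under an arbitrary distribution, using $\tilde O(\sqrt K/\varepsilon)$ queries. With samples alone, distribution-free testing is almost as hard as learning for decision lists [8], and as hard for halfspaces [9]. These last results concern whether one function belongs to a class, whereas we compare two members of a class.

Two general methods apply to our problem. The first learns the policy and checks it on the second episode. Learning costs $\Theta(K/\varepsilon)$, by the classical arguments of [17, 5, 11]; see [12] for imitation learning at the level of trajectories. The second applies a closeness test [1, 16, 6] to the two trajectory laws. Its guarantee is of order $K^{4/3}$ already for two items and one step. We know of no earlier $o(K)$ bound, even in that case.

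Several ingredients below are borrowed. We use the closeness test of [6] as a subroutine, and the leave-one-out argument of [17]. Our reversal check is the weak axiom of revealed preference [15]. Theorem 3 is a quantitative, closed-loop relative of Chow's theorem [10]. The lower bound uses hidden layers, as in acyclicity testing [3], and masking by frequent symbols, as in [1, 16]. Its analysis uses the branching-process description of inhomogeneous random graphs [4]; see [13] for related Poisson approximations.

## 3 Problem Formulation

### 3.1 Black-Box Interaction Model

There are $n$ items with states in a set $\mathcal S$ of size $K$. At each step $t\in\{1,\dots,T\}$, the recommender sees the corpus $\mathcal C_t=(S_{t,1},\dots,S_{t,n})$ and recommends $m$ items, where $1\le m<n$. Its action is $A_t\in\{0,1\}^n$. The auditor observes the trajectory $(\mathcal C_t,A_t)_{t\le T}$.

An *index policy* is given by an injective function $I:\mathcal S\to\mathbb R$. It recommends the $m$ items of highest index. Items in the same state are ordered by their numbers.

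An *environment* specifies the law of $\mathcal C_1$, and the law of $\mathcal C_{t+1}$ given all earlier corpora and actions. It is unknown and unrestricted. It is *restless* if items move independently, each according to its own state and action. It is *open-loop* if transitions do not depend on actions.

### 3.2 Cost of an Audit

The auditor receives $N$ independent trajectories from each of two index policies $\pi_1,\pi_2$. As in [2, Theorem 5], the environment is the same in both episodes.

Run both policies with common randomness until their actions first differ. The *separation* $\Delta(\pi_1,\pi_2)$ is the probability that this happens within $T$ steps. A trajectory on which they differ is impossible under the other policy, so $\Delta$ is also the total variation distance between the trajectory laws.

The *cost* $N^*$ is the least $N$ for which some test, in every environment and with probability at least $2/3$, accepts when $\pi_1=\pi_2$ and rejects when $\Delta(\pi_1,\pi_2)\ge\varepsilon$.

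Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. Set $q=4\cdot3^T$ and

$$R_T=\frac K\varepsilon\,\min\big\{(\varepsilon K)^{-1/(q-1)},\ K^{-1/q}\big\}.$$

**Theorem 1.** *For all $n>m\ge1$, $T\ge1$, $K\ge C2^T$ and $0<\varepsilon\le c$,*

$$\frac{c}{T^2\,3^{T/2}}\;R_T\ \le\ N^*\ \le\ C\,m\,T^4\,R_T .$$

*The lower bound holds for restless environments whose transitions are deterministic and known to the auditor.*

For fixed $m$, the first cases are as follows.

| Horizon | Small constant $\varepsilon$ | $\varepsilon\le K^{-1/q}$ |
|---|---|---|
| $T=1$ | $K^{10/11}$ | $K^{11/12}/\varepsilon$ |
| $T=2$ | $K^{34/35}$ | $K^{35/36}/\varepsilon$ |
| $T=3$ | $K^{106/107}$ | $K^{107/108}/\varepsilon$ |

A majority vote reduces both error probabilities to $\alpha$ at an extra factor $O(\log(1/\alpha))$. All proofs are in Appendix A.

## 4 Surrogate Residual Test

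### 4.1 Maximum-Margin Surrogate

For distinct states $s,s'$, a trajectory *reveals* $s\succ s'$ if, at some step, an item in state $s$ is recommended and an item in state $s'$ is not. Given a sample, define

$$\hat I=\arg\min\big\{\|I\|_2^2\ :\ I\in\mathbb R^{\mathcal S},\ I(s)-I(s')\ge1\text{ for every revealed }s\succ s'\big\}.$$

The surrogate $h$ is the index policy of $\hat I$, with ties between states broken in a fixed order.

**Theorem 2.** *If $h$ is fitted on $N$ trajectories of an index policy $\pi$, then $\mathbb E\,\Delta(\pi,h)\le K/(N+1)$.*

### 4.2 Reversals and Exposure

Let $\varepsilon_t$ be the probability that $\pi_1$ and $\pi_2$ first differ at step $t$, so that $\Delta=\sum_t\varepsilon_t$. On this event, let $s$ be the state of the lowest-numbered item recommended only by $\pi_1$. Define $s'$ likewise for $\pi_2$. Let $F_t$ be the resulting measure on pairs $(s,s')$, of total mass $\varepsilon_t$.

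For a fixed index policy $h$, define the *residual exposure* and its gap between episodes by

$$Z_t=\sum_{i=1}^n\big(A_{t,i}-h_i(\mathcal C_t)\big)\,e_{S_{t,i}}\in\mathbb R^{\mathcal S},\qquad g_t=\mathbb E_{\pi_1}Z_t-\mathbb E_{\pi_2}Z_t,$$

where the $e_s$ are the coordinate vectors.

**Theorem 3.** *For every $h$ and every $t$,*

$$\varepsilon_t^3\ \le\ 8K^2\,\|F_t\|_2^2\,\Big(\|g_t\|_1+4m\sum_{j<t}\varepsilon_j\Big).$$

A substantial change at step $t$ must therefore concentrate on few pairs of states, move exposure, or be preceded by another change. The cube in this inequality produces the factor $3^T$ in $q$.

### 4.3 The Test

We use the following result of [6]. Given $N'$ samples from each of two laws on $K'$ symbols, a polynomial-time test accepts equal laws, and rejects laws at $\ell_1$ distance at least

$$\zeta=C\max\big\{K'^{1/2}N'^{-3/4},\ K'^{1/4}N'^{-1/2}\big\},\tag{1}$$

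each with probability at least $0.99$.

Let $p=\min\{1,C_1KT/N\}$, where $C_1\ge100$ is a large absolute constant.

1. **Fit.** Compute $h$ from $N$ trajectories of episode 1. Use $N$ fresh trajectories of each episode in the next two steps.
2. **Look for a reversal.** Reject if episode 1 reveals some $s\succ s'$ and episode 2 reveals $s'\succ s$.
3. **Compare residuals.** For each trajectory, draw $t\le T$, $k\le m$ and a sign, uniformly and independently.
   - For the sign $+$, list the items recommended at step $t$ but not chosen by $h$. For the sign $-$, list those chosen by $h$ but not recommended.
   - Output the token ($t$, sign, state of the $k$-th listed item), or a blank if there is no such item.
   - Keep each blank with probability $p$, and keep all other tokens.
   - If both episodes keep at least $N'=\lceil pN/2\rceil$ tokens, run the test of [6] on the first $N'$ of each, with $K'=2KT+1$. Otherwise accept.

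**Theorem 4.** *The test rejects with probability at most $0.01$ if $\pi_1=\pi_2$. It rejects with probability at least $0.95$ if*

$$\Delta(\pi_1,\pi_2)\ \ge\ C\sqrt m\,T^3\,\frac KN\Big(\frac{\min\{N,K\}}{K^2}\Big)^{1/q}.\tag{2}$$

The surrogate serves to reduce variance. Decisions that it predicts correctly become blanks, so they do not add noise to the state counts.

## 5 Undetectable Changes

### 5.1 Trajectories as Edges

The lower bound uses the following restless dynamics. Two absorbing states $\top$ and $\bot$ have the highest and the lowest index. We place $m-1$ items in $\top$ and $n-m-1$ items in $\bot$. The other two items, a *challenger* and an *incumbent*, compete for the last slot.

The state of each competitor is a pair (name, step). Each side has its own $\lfloor(K-2)/(2T)\rfloor$ names. A challenger advances to the next step if it is not recommended, and an incumbent advances if it is recommended. Otherwise, and in any case after step $T$, the item moves to $\bot$.

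A trajectory is then determined by the two names and an *outcome* $\omega\in\{1,\dots,T+1\}$. The outcome is the step at which the challenger wins, or $T+1$ if it never does. The data form a bipartite multigraph on the names, with edges coloured by episode and outcome.

### 5.2 Poisson Forest Approximation

We will give the names hidden types. Take finitely many types $z$ on each side, with *sizes* $\mu_z>0$, and a *rate* $\lambda_\gamma(u,v)\ge0$ for each colour $\gamma$ and each pair of opposite types. Draw $\mathrm{Poisson}(\mu_z)$ vertices of each type. Join each pair of vertices of types $u,v$ by $\mathrm{Poisson}(\lambda_\gamma(u,v))$ edges of colour $\gamma$, all independently.

Put $\lambda=\sum_\gamma\lambda_\gamma$ and

$$d(u)=\sum_v\mu_v\lambda(u,v),\qquad d(v)=\sum_u\mu_u\lambda(u,v),\qquad f^2=\sum_{u,v}\mu_u\mu_v\lambda(u,v)^2.$$

For a finite tree $\tau$ with prescribed sides and edge colours, possibly a single vertex, define

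$$W(\tau)=\sum_{(z_i)}\ \prod_{i\in V(\tau)}\mu_{z_i}e^{-d(z_i)}\prod_{ij\in E(\tau)}\lambda_{\gamma(ij)}(z_i,z_j).\tag{3}$$

The sum runs over all assignments of types that respect the sides. Isomorphisms preserve sides and colours.

**Theorem 5.** *Suppose $\max_z d(z)\le1/2$ and $f\le1/2$. Up to isomorphism, the random multigraph is within total variation distance $2f$ of the forest that contains an independent $\mathrm{Poisson}(W(\tau)/|\mathrm{Aut}\,\tau|)$ number of copies of each tree $\tau$.*

### 5.3 The Lower Bound

**Theorem 6.** *Let $K\ge C2^T$ and $0<\varepsilon\le1/240$. For the dynamics of Section 5.1 with an unknown initial law, change detection requires at least $cR_T/(T^23^{T/2})$ trajectories per episode.*

The idea is as follows. Arrange the names in a hidden path of $L$ layers, let adjacent layers compete, and reverse the order of the layers between episodes. Each inner layer wins as often as before, so only the two ends are unbalanced.

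If each name is seen $y$ times on average, $L$ can be of order $y^{-2}$ before cycles appear in the data. The imbalance is then of order $y/L=y^3$. A second path, reversed one step earlier, cancels it exactly by changing which pairs are still competing. That path leaves an imbalance of order $y^9$, and so on. The last imbalance, of order $y^{3^T}$, is hidden in sampling noise.

## 6 The Role of Feedback

**Theorem 7.** *Let $K\ge C$ and $0<\varepsilon\le c$.*

*(i) Over open-loop environments, the cost lies between $cR_1$ and $CmT^4R_1$ for every $T$.*

*(ii) Over all environments, or over restless ones, if $T\ge\log_3\log K$ then*

$$\frac{cK}{\varepsilon\sqrt{\log K}\,(\log\log K)^2}\ \le\ N^*\ \le\ \frac{CK}{\varepsilon}.$$

A longer horizon alone thus leaves the exponent unchanged. The exponent rises when recommendations affect the corpus on which later recommendations are made.

## 7 Discussion

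**Limitations of the model.** We assume a deterministic policy, observed states, independent trajectories and a common environment. The bounds are worst-case, and the lower bound uses correlated initial states. More regular corpora may be cheaper to audit. We have not matched the prefactors in $m$ and $T$, and we report no experiments.

**Linear indexes.** With indicator features, every index is linear in dimension $K$. Our lower bounds therefore apply to linear recommenders and to every test, including that of [2]. For unrestricted features in dimension $d$, no bound sublinear in $d$ is possible, even when $T=1$. Indeed, Lemma 2.3 of [9] gives a random halfspace and input law for which $o(d)$ labels cannot be told from independent fair coins, so negating the halfspace in the second episode goes unnoticed.

**Concealed updates.** The two policies in Theorem 6 differ on a fraction $\varepsilon$ of the trajectories. The differences that conceal this occur at earlier steps, and for fixed $T$ they are polynomially rarer. An auditor cannot dismiss a rare early change on the ground that few users experience it.

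## 8 Conclusion

We determined the minimax cost of detecting a change in an index recommender at every fixed horizon and list length. A rough surrogate and a check for reversed preferences attain it, with polynomially fewer trajectories than learning requires. Each step of feedback divides the saving in the exponent by about three. The sharp dependence on the list length, and the cost for randomized or partially observed policies, remain open.

## A Proofs

### Proof of Theorem 1

The lower bound is Theorem 6. For the upper bound, let $N\ge\theta R_T$ with $\theta\ge1$. Since $q\ge12$,

$$\frac KN\Big(\frac{\min\{N,K\}}{K^2}\Big)^{1/q}=\min\Big\{\frac{K^{1-2/q}}{N^{1-1/q}},\ \frac{K^{1-1/q}}N\Big\}\le\theta^{-11/12}\varepsilon .$$

Taking $\theta=CmT^4$ makes the right side of (2) at most $\varepsilon$. Theorem 4 then applies, with at most $2N$ trajectories per episode. □

### Proof of Theorem 2

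The ranks of the states under $\pi$ are feasible, so the program has a unique solution. Solve it on $N+1$ trajectories. By the KKT conditions, the solution is a nonnegative combination of the vectors $e_s-e_{s'}$ of tight constraints. By Carathéodory's theorem for cones, at most $K$ of them are needed. Mark at most $K$ trajectories that supply these constraints.

Deleting an unmarked trajectory preserves the KKT conditions, and hence the solution. The resulting surrogate satisfies every constraint of the deleted trajectory. It therefore reproduces that trajectory's actions, because all index policies order items in the same state alike.

So at most $K$ of the $N+1$ leave-one-out surrogates err on their omitted trajectory. Exchangeability gives the claim. □

### Proof of Theorem 3

Assume $\varepsilon_t>0$. Let $r(s)\in\{1,\dots,K\}$ be the rank of $s$ under $\pi_1$, increasing with the index. Couple the two trajectories until they first differ, and set

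$$v=\mathbb E\Big[\mathbf 1\{\text{first difference at }t\}\sum_i\big(A^{(1)}_{t,i}-A^{(2)}_{t,i}\big)e_{S_{t,i}}\Big].$$

If there is no difference before $t$, the two corpora at step $t$ coincide and the terms in $h$ cancel. Otherwise the two residuals differ by at most $4m$ in $\ell_1$. Hence

$$\|v\|_1\le\|g_t\|_1+4m\sum_{j<t}\varepsilon_j.\tag{4}$$

At a first difference, the items recommended only by $\pi_1$ are as many as those recommended only by $\pi_2$. Each of the former has rank at least that of each of the latter. The selected states $s,s'$ are distinct, since the policies order the two items oppositely. Therefore $F_t$ is supported on pairs with $r(s)-r(s')\ge1$, and

$$\sum_{s,s'}F_t(s,s')\big(r(s)-r(s')\big)\le\langle r,v\rangle\le K\|v\|_1 .$$

For any $w>0$, at most $Kw$ pairs have a rank difference in $[1,w]$. Apply Cauchy–Schwarz to these pairs and Markov's inequality to the others:

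$$\varepsilon_t\le\sqrt{Kw}\,\|F_t\|_2+K\|v\|_1/w .$$

The choice $w=\varepsilon_t^2/(4K\|F_t\|_2^2)$ gives $\varepsilon_t^3\le8K^2\|F_t\|_2^2\|v\|_1$. We conclude by (4). □

### Proof of Theorem 4

If $\pi_1=\pi_2$, no reversal is possible. Given $h$, the tokens of the two episodes have the same law. This proves the first claim. Now assume (2).

*Reversals.* Given the two policies, the time and the pair of the first difference can be read from a single trajectory of either episode. They have the same law in both episodes.

Fix $t$. Let $X$ count the pairs of test trajectories, one from each episode, that have their first difference at $t$ with the same $(s,s')$. If $X>0$, step 2 rejects. With $\mu=\mathbb EX=N^2\|F_t\|_2^2$,

$$\operatorname{Var}X\le\mu+2N^3\|F_t\|_3^3\le\mu+2\mu^{3/2}.$$

If $\|F_t\|_2\ge400/N$, Chebyshev's inequality gives $\mathbb P(X=0)\le0.01$. We may thus assume $\|F_t\|_2<400/N$ for every $t$.

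*Tokens.* Let $P_e$ be the token law in episode $e$ given $h$, and let $\varnothing$ denote the blank. We have $1-P_1(\varnothing)\le\Delta(\pi_1,h)$. By Theorem 2, $1-P_1(\varnothing)\le p$ with probability at least $0.99$. Fix such an $h$, and let $P'_e$ be the law of a kept token.

Every token is kept with probability at least $p$. So each episode keeps at least $N'$ tokens with probability at least $0.99$. By (1), it suffices to show that $\|P'_1-P'_2\|_1\ge\zeta$. Suppose the contrary. We claim that

$$\sum_{z\ne\varnothing}|P_1(z)-P_2(z)|\le10p\zeta.\tag{5}$$

This is clear if $p=1$. If $p<1$, then $pN=C_1KT$, and $\zeta\le1/4$ for $C_1$ large. For $z\neq\varnothing$ we have $P_e(z)=pP_e'(z)/\alpha_e$, where

$$\alpha_e=\frac{p}{1-P_e(\varnothing)+pP_e(\varnothing)}=p+(1-p)P'_e(\varnothing).$$

The first expression gives $\alpha_1\ge1/2$. The second gives $|\alpha_1-\alpha_2|\le\zeta$, so $\alpha_2\ge1/4$. The left side of (5) is then at most $p\zeta/\alpha_1+p\zeta/(\alpha_1\alpha_2)\le10p\zeta$.

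*Recursion.* By construction,

$$P_e(t,+,s)-P_e(t,-,s)=\frac{\mathbb E_{\pi_e}Z_t(s)}{2mT}.$$

Since $pN\le C_1KT$, we have $\zeta\le C(KT)^{1/2}(pN)^{-3/4}$. Put $\xi=(\min\{N,K\}/K^2)^{1/4}\le1$. Then (5) yields

$$\eta:=\max_t\frac{\|g_t\|_1}{4m}\le5Tp\zeta\le CT^2\,\frac KN\,\xi .$$

Let $B=C_2\sqrt m\,T^2K/N$, with $C_2$ a large absolute constant. Then $\eta\le B\xi$, and Theorem 3 gives

$$\varepsilon_t^3\le B^2\max\{\eta,\varepsilon_1,\dots,\varepsilon_{t-1}\}.$$

By induction, $\varepsilon_t\le B\xi^{3^{-t}}$. Hence $\Delta\le TB\xi^{3^{-T}}$, which contradicts (2) when its constant exceeds $C_2$. □

### Proof of Theorem 5

We compare the two laws with the types visible. For a typed tree $\tau$, let $w(\tau)$ be the corresponding term of (3), divided by the number of type-preserving automorphisms. Let $\tilde P$ be the law of the forest with independent $\mathrm{Poisson}(w(\tau))$ counts. By the orbit–stabilizer formula, forgetting the types gives the forest in the statement.

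Consider the branching process in which a vertex of type $u$ has $\mathrm{Poisson}(\mu_v\lambda_\gamma(u,v))$ children of type $v$ and colour $\gamma$, and symmetrically for the other side. It dies out because $d\le1/2$. Let $o$ be a vertex of type $z$ in $\tau$. Then $w(\tau)$ times the size of the orbit of $o$ equals $\mu_z$ times the probability that the process started at $z$ produces $(\tau,o)$. Summing over rooted trees, with and without the degree of the root as a weight, gives

$$\sum_\tau w(\tau)|V(\tau)|=\sum_z\mu_z,\qquad\sum_\tau w(\tau)|E(\tau)|=\frac12\sum_z\mu_zd(z)=:\bar\Lambda .$$

A tree has one more vertex than it has edges, so $\sum_\tau w(\tau)=\sum_z\mu_z-\bar\Lambda$.

Let $P$ be the law of the typed multigraph. Consider a typed forest $H$ with $\nu_z$ vertices of type $z$. Both $P(H)$ and $\tilde P(H)$ equal the product of its vertex sizes and edge rates, divided by $|\mathrm{Aut}\,H|$, times an exponential. The two exponents are, respectively,

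$$-\sum_z\mu_z-\sum_{u,v}\nu_u\nu_v\lambda(u,v)\qquad\text{and}\qquad-\sum_z\mu_z+\bar\Lambda-\sum_z\nu_zd(z).$$

Thus $\tilde P(H)/P(H)=e^Q$, where

$$Q=\sum_{u,v}\lambda(u,v)(\nu_u-\mu_u)(\nu_v-\mu_v).$$

Under $P$ the $\nu_z$ are independent Poisson variables, so $\mathbb E_PQ^2=f^2$. Since $(1-e^Q)_+\le|Q|$,

$$\mathrm{TV}(P,\tilde P)=\mathbb E_P(1-\tilde P/P)_+\le P(\text{some cycle})+f .$$

Let $\Xi_{uv}=\sqrt{\mu_u\mu_v}\,\lambda(u,v)$. The expected number of cycles with $2j$ edges, counting parallel edges when $j=1$, is $\operatorname{tr}((\Xi\Xi^\top)^j)/(2j)\le f^{2j}/(2j)$. These terms sum to at most $f^2\le f$. □

### Proof of Theorem 6

We construct types, two policies $\pi^+$ and $\pi^-$, and one rate for each pair of opposite types. The rate is the same in both episodes. The outcome of an edge is determined by its types and the policy in force. Episode 1 uses $\pi^+$ and episode 2 uses $\pi^\sigma$, and we show that the sign $\sigma$ cannot be recovered.

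The *$\omega$-degree* of a type is the expected number of edges with outcome $\omega$ at one of its vertices, in one episode.

**Step 1: parameters.** Let $c_0$ be a small absolute constant, fixed in Step 6. The constants in Steps 1–6 do not depend on it. Set

$$J=(q+1)(T+1),\quad\beta=\frac{c_0}{\sqrt{J(T+1)}},\quad a=\frac K{100JT},\quad x=\frac{\varepsilon R_T}{2K},\quad y=\beta x .$$

Then $x\le1/2$, $(T+1)\beta\le c_0$, and

$$K\max\{x^q,\ \varepsilon x^{q-1}\}\le2^{1-q}.\tag{6}$$

Starting from $y_T=y$, define for $s=T,\dots,1$

$$L_s=\lceil2\beta^2/y_s^2\rceil,\qquad y_{s-1}=2y_s/L_s .$$

By induction, $L_s\ge8$, $y_{s-1}\le y_s/4$ and $y_{s-1}/\beta\le(y_s/\beta)^3$. Hence

$$L_sy_s^2\le3\beta^2,\qquad y_0\le\beta x^{q/4}.\tag{7}$$

Put $\rho_\omega=y_\omega$ for $1\le\omega\le T$, and $\rho_{T+1}=y$. Then $\sum_\omega\rho_\omega\le3y$. Finally, put $b_s=2^{s-T}a/8$ for $0\le s\le T$.

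**Step 2: the core.** The core consists of blocks $0,\dots,T$. Block 0 has two challenger types, each of size $b_0$.

Block $s\ge1$ is a path with positions $0,\dots,4L_s+2$. Each inner position holds a new type of size $b_s/L_s$. It is an incumbent at odd positions and a challenger at even positions. Incumbents at positions $\equiv3\pmod4$ are called *triggers*.

The two ends of a block reuse challengers of the preceding block. The ends of block 1 are the two types of block 0. For $s\ge2$:

- position $0$ holds all inner challengers of block $s-1$ at positions $\equiv2\pmod4$;
- position $4L_s+2$ holds all inner challengers of block $s-1$ at positions $\equiv0\pmod4$.

Each end has total size $b_{s-1}$.

Join consecutive positions of block $s$ by a *bundle* of mass $w_s=y_sb_s/L_s=y_{s-1}b_{s-1}$. This means a constant rate, equal to $w_s$ divided by the product of the total sizes of the two positions. A bundle contributes degree $y_s$ at an inner position and $y_{s-1}$ at an end.

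Since $\sum_sb_s<a/4$, each side of the core has total size less than $a$. Add to each side one filler type, with no bundles, so that the size becomes exactly $a$.

Fix $\kappa>0$ with $\kappa(4L_s+2)<1/4$ for all $s$. Under $\pi^\sigma$, core types are compared by the following *offsets*:

- At step $s$, a type at position $i$ of block $s$, inner or end, has offset $\sigma\kappa i$.
- At step $s+1$, a trigger of block $s$ has offset $-1/4$.
- In all other cases, challengers have offset $0$ and incumbents have offset $1/4$.

In a bundle of block $s$, the incumbent wins before step $s$. The outcome is $s$ if the challenger lies to the right under $\pi^+$, or to the left under $\pi^-$. Otherwise the outcome is $s+1$ if the incumbent is a trigger, and $T+1$ if not. In particular, the two policies differ on every bundle.

We claim that *every type outside block 0 has the same $\omega$-degrees under both policies.* An incumbent of block $s$ has one bundle with outcome $s$, and the outcome of its other bundle depends only on whether it is a trigger. An inner challenger of block $T$ has outcomes $T$ and $T+1$. An inner challenger of block $s<T$ has three bundles, each of degree $y_s$, with these outcomes:

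| Position mod 4 | Policy | Left bundle | Right bundle | Bundle in block $s+1$ |
|---|---|---|---|---|
| 2 | $\pi^+$ | $s$ | $s+1$ | $T+1$ |
| 2 | $\pi^-$ | $T+1$ | $s$ | $s+1$ |
| 0 | $\pi^+$ | $s$ | $T+1$ | $s+1$ |
| 0 | $\pi^-$ | $s+1$ | $s$ | $T+1$ |

This proves the claim. For a type of block 0, the two $\omega$-degrees differ by at most $y_0$. Every $\omega$-degree in the core is at most $\rho_\omega$.

Let $d_\omega(z)$ be the average, over the two policies, of the $\omega$-degree of $z$ in the core. Counting edges from either side gives

$$\Gamma_\omega:=\sum_{u\text{ challenger}}\mu_ud_\omega(u)=\sum_{v\text{ incumbent}}\mu_vd_\omega(v)\le a\rho_\omega .$$

**Step 3: padding.** We next make the degrees the same for all types near the core, apart from the defect in block 0.

For each integer $|j|\le2J$, create challenger cells $X_j,X'_j$ and incumbent cells $Y_j,Y'_j$, of size $a$ and *height* $j$. For $|j|\le J$, the cells $X_j$ and $Y_j$ are the two sides of a copy of the core. Every other cell is a single type with offset $0$. At step $t$, the indexes are

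$$X_j,\,Y_j:\ j+\text{offset},\qquad X'_j:\ j+t+\tfrac12,\qquad Y'_j:\ j-t-\tfrac12 .$$

In each of the pairs

$$(X_j,Y'_{j+\omega}),\qquad(X'_{j-\omega},Y_j),\qquad(X'_{j-\omega},Y'_{j+\omega}),$$

the challenger has the higher index exactly when $t\ge\omega$. These pairs therefore have outcome $\omega$ under both policies. All comparisons that we use are strict, so a small perturbation makes the indexes injective on states.

Let $G_\omega$ be the rate $\rho_\omega/a$ on all existing pairs of the first two kinds. The actual rates are obtained from $\sum_\omega G_\omega$ as follows. For each $|j|\le J$, add the core bundles between $X_j$ and $Y_j$. Then, for each $\omega$:

- subtract $d_\omega(u)/a$ between each $u\in X_j$ and $Y'_{j+\omega}$;
- subtract $d_\omega(v)/a$ between $X'_{j-\omega}$ and each $v\in Y_j$;
- add $\Gamma_\omega/a^2$ between $X'_{j-\omega}$ and $Y'_{j+\omega}$.

All rates remain nonnegative. We call this system the *main part*. Its total size is at most $20Ja$.

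Write its rate for outcome $\omega$ under $\pi^\sigma$ as $G_\omega+D^\sigma_\omega$. A *line sum* of a kernel $D$ is $\sum_v\mu_vD(u,v)$ or $\sum_u\mu_uD(u,v)$. The construction and Step 2 give:

**(a)** $G_\omega$ joins heights that differ by at most $T+1$. Its line sums are at most $\rho_\omega$, with equality at heights $|j|\le2J-(T+1)$. We call these heights *regular*.

**(b)** $D^\sigma_\omega$ is supported on heights $|j|\le J+T+1$. The line sums of $|D^\sigma_\omega|$ are at most $2y$.

**(c)** The line sums of $D_\omega^\sigma$ vanish, except at the challengers of block 0. There they are at most $y_0$ in absolute value, and their sum over $\omega$ is zero.

In particular, the total degree $d(z)$ over both episodes does not depend on $\sigma$. It is at most $6y$, and it is constant on regular heights.

**Step 4: the mask.** Add a disjoint copy of the cells $X_j,Y'_j$, $|j|\le2J$, with no cores and zero offsets. Give each of these cells the size

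$$a'=\frac{a\min\{1,x/\varepsilon\}}{40(T+1)},$$

and put rate $\beta/a'$ on each pair $(X_j,Y'_{j+\omega})$. Both policies agree on this *mask*, and its total degrees are at most $2(T+1)\beta\le2c_0$.

Let $W_*$ be the contribution of the mask to (3). Rooting a tree at height $0$ shows that every $\tau$ with $k\le q$ edges satisfies

$$W_*(\tau)\ge a'\beta^ke^{-(k+1)}.\tag{8}$$

We now bound $f$ for the whole system. Apart from the core bundles, $O(JT)$ pairs of cells have a nonzero rate, and each contributes $O(\beta^2)$ to $f^2$. A bundle of block $s$ contributes at most $4y_s^2$. By (7), all bundles together contribute $O(JT\beta^2)$. Hence $f=O(c_0)$, and Theorem 5 applies for both values of $\sigma$.

**Step 5: tree weights.** Let $W_\sigma$ be the contribution of the main part to (3), and let $\tau$ have $k\le q$ edges. We claim that $W_+(\tau)=W_-(\tau)$ if $k\le1$, and that otherwise

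$$|W_+(\tau)-W_-(\tau)|\le2^{k+1}\cdot20Ja\cdot y_0^2\,(2y)^{k-2}.\tag{9}$$

Expand every edge factor of (3) as $G+D$. Index the resulting sums by the set $H$ of edges that receive $D$. The sum with $H=\emptyset$ does not depend on $\sigma$.

Let $H\ne\emptyset$. Every vertex is joined to an endpoint of an edge of $H$ by at most $q-1$ edges that carry $G$. By (a) and (b), all heights in a nonzero term have absolute value at most $J+q(T+1)=2J-(T+1)$, so they are regular. We may therefore take the factors $e^{-d(z)}$ out of the sum, as a constant at most $1$.

Let $\tau_H$ be the smallest subtree containing $H$. Sum out the vertices outside $\tau_H$, one leaf at a time. By (a), each gives a constant factor $\rho_\omega\le y$.

If $|H|=1$, what remains is $\sum_{u,v}\mu_u\mu_vD(u,v)$. This is zero, because the line sums at all incumbents vanish.

If $|H|\ge2$, then $\tau_H$ has two leaves attached by distinct edges, and both edges lie in $H$. By (c), summing out these leaves gives two factors of absolute value at most $y_0$. Bound the rest in absolute value. Each remaining edge costs at most $2y$, and the last vertex costs at most $20Ja$. Summing over the at most $2^k$ sets $H$ and the two signs proves (9).

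**Step 6: the two graphs are close.** There are $2(T+1)$ colours, so there are at most $2(8(T+1))^k$ trees with $k$ edges.

In either Poisson forest, the expected number of trees from the main part with more than $q$ edges is at most

$$\sum_{k>q}2(8(T+1))^k\cdot20Ja\,(2y)^k\le K\sum_{k>q}(16c_0x)^k=O(c_0),$$

by (6). The trees from the mask have the same law for both signs.

For two families of independent Poisson variables with means $\theta_i$ and $\theta_i'$, the Hellinger bound gives

$$\mathrm{TV}^2\le\sum_i\big(\sqrt{\theta_i}-\sqrt{\theta_i'}\big)^2\le\sum_i\frac{(\theta_i-\theta_i')^2}{\min\{\theta_i,\theta_i'\}}.$$

Apply this to the counts of trees with at most $q$ edges, whose means are $(W_\sigma+W_*)/|\mathrm{Aut}\,\tau|$. By (8) and (9), the right side is at most

$$\sum_\tau\frac{(W_+(\tau)-W_-(\tau))^2}{W_*(\tau)}\le\frac{CT^2J^2a^2y_0^4}{a'\beta^2}\sum_{k\ge2}\Big(\frac{C(T+1)y^2}{\beta}\Big)^{k-2}.$$

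The ratio of the series is $O(c_0)$, so the series is at most $2$ for small $c_0$. By (7), (6) and the definitions of $a,a',\beta$, the whole expression is at most

$$CT^3J^2\beta^2a\max\{x^q,\varepsilon x^{q-1}\}\le Cc_0^2\,T\,2^{1-q}=O(c_0^2).$$

Together with Theorem 5, this shows that the isomorphism classes of the multigraphs for $\sigma=+$ and $\sigma=-$ are within distance $O(c_0)$. Fix $c_0$ so that this distance is at most $1/10$.

**Step 7: from graphs to trajectories.** Let

$$M=Jay=\frac{c_0\,\varepsilon R_T}{200\,T(T+1)\sqrt{q+1}} .$$

We have $\varepsilon R_T\ge K^{10/11}$ and $2^{10/11}>\sqrt3$. So the assumption $K\ge C2^T$ makes $M$ and $K/T$ larger than any prescribed absolute constant.

Draw the vertices. Each side has mean size at most $11Ja=0.11K/T$, so there are enough names with probability at least $0.99$. Give the vertices distinct uniformly random names.

Define the initial law by normalizing the following weights. Each pair of opposite vertices has weight equal to its rate. The corpus in which both competitors start in $\bot$ has weight $M/(8\varepsilon)$.

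The expected weights satisfy three bounds:

- the bundles of the blocks numbered $T$, on which the policies differ, weigh at least $(2J+1)\,4L_Tw_T\ge M$;
- the main part weighs at most $10Ja\cdot3y=30M\le M/(8\varepsilon)$;
- the mask weighs at most $5Ja'(T+1)\beta\le M/(8\varepsilon)$.

Each of these random weights is a bilinear form in independent Poisson counts, with degrees at most $1/2$. Its variance is therefore at most its mean plus $f^2$. By Chebyshev's inequality, with probability at least $0.99$ the first weight is at least $M/2$ and the total weight is at most $M/(2\varepsilon)$. In that case $\Delta(\pi^+,\pi^-)\ge\varepsilon$.

Suppose a valid test uses $N\le M/(16\varepsilon)$ trajectories per episode. Given only the isomorphism class of the multigraph, proceed as follows. Assign random names and turn each edge into its trajectory. Add to each episode an independent $\mathrm{Poisson}(M/(8\varepsilon))$ number of trajectories that start in $\bot$. Shuffle each episode and pass its first $N$ trajectories to the test. Accept if names or trajectories run out.

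Conditionally on the named and typed vertices, each shuffled episode is a Poisson number of independent trajectories from the environment just defined. Both numbers are at least $N$ with probability at least $0.99$. The procedure therefore rejects with probability at most $1/3$ when $\sigma=+$, and at least $2/3-0.03$ when $\sigma=-$. This contradicts Step 6. Hence

$$N^*>\frac M{16\varepsilon}\ge\frac{c\,R_T}{T^2\,3^{T/2}} .\qquad\square$$

### Proof of Theorem 7

The environments of Theorem 6 for a horizon $T'$ are absorbed after $T'$ steps. Their lower bound thus holds for every $T\ge T'$.

(i) For $T'=1$, both competitors move to $\bot$ whatever the action. The environment is open-loop, which gives the lower bound.

For the upper bound, couple the two episodes on the same sequence of corpora. Redefine $\varepsilon_t$ and $F_t$ using all differences at step $t$, whether first or not. Then $\Delta\le\sum_t\varepsilon_t$, and the pair at step $t$ still has law $F_t$ in both episodes. In the proof of Theorem 3 we now have $v=g_t$, so the sum over earlier steps disappears. The proof of Theorem 4 then gives $\varepsilon_t\le B\xi^{1/3}$ for every $t$. Thus Theorem 4 holds with $q=12$, and the cost is at most $CmT^4R_1$.

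(ii) Take $T'=\lceil\log_3\log K\rceil$. Then $R_{T'}\ge cK/\varepsilon$, $3^{T'/2}\le\sqrt{3\log K}$, and $K\ge C2^{T'}$ for large $K$. Theorem 6 gives the lower bound.

For the upper bound, fit $h$ on $\lceil1000K/\varepsilon\rceil$ trajectories of episode 1. By Theorem 2, $\Delta(\pi_1,h)\le\varepsilon/10$ with probability at least $0.99$. On this event, $\Delta(\pi_2,h)$ is at most $\varepsilon/10$ if the policies are equal. It is at least $9\varepsilon/10$ if $\Delta(\pi_1,\pi_2)\ge\varepsilon$, by the triangle inequality. Since $\Delta(\pi_2,h)$ is the probability that $h$ errs on a trajectory of episode 2, $O(1/\varepsilon)$ such trajectories separate the two cases. □
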